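# A Converse to Tonelli's Theorem for Probabilistic Programs on Standard Borel Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference on a probabilistic program reorders random choices, and each reordering exchanges two integrals. The exchange is valid for s-finite kernels, which have therefore become a standard semantics for such programs. We prove the converse. We work on standard Borel spaces and assume only that a kernel is *composable*: integrating against it preserves Borel measurability in all parameters. A composable kernel commutes with the uniform distribution if and only if it is an s-finite kernel. The same condition is necessary and sufficient for a composable posterior to exist when the quantity observed is an independent uniform variable. We also find all commuting pairs of composable measures: one is discrete, or both are s-finite, or both behave like Baire category. Hence composable kernels contain exactly two maximal commutative semantics. The previous classification, for σ-ideals, assumed the countable chain condition; we remove that assumption and show that the answer changes.

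**Keywords** probabilistic programs, s-finite kernels, disintegration, Fubini property

## 1. Introduction

A generative model makes its random choices in the order that is natural for describing the world. Inference needs another order, in which the observed quantity comes first. The disintegrator of Shan and Ramsey (2017) gets from one order to the other by exchanging integrals. Its correctness theorem is conditional: the exchanges are recorded as assertions, to be justified separately. They need justification because programs denote measures that may fail to be σ-finite.

Staton (2017) supplied a sufficient condition. First-order programs denote *s-finite kernels*, which are countable sums of bounded kernels, and these can always be exchanged. But a sufficient condition does not tell a language designer where to stop. Could we add a primitive that is not s-finite, perhaps as a richer base measure, and keep the exchanges? If not, could a different disintegrator do without them? And which pairs of measures can be exchanged?

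This paper answers all three questions on standard Borel spaces, which include every ground type of Shan and Ramsey's language, core Hakaru. Our one hypothesis, composability, says that monadic bind preserves measurability. Under that hypothesis we prove the following.

* Two measures commute exactly when one is discrete, both are s-finite, or both are *category-like* (Theorem 1).
* A kernel whose values are s-finite measures is an s-finite kernel (Theorem 2).
* In a semantics that contains the uniform distribution, three properties coincide: bindings commute, disintegrations exist, and every kernel is s-finite (Theorem 3 and Corollary 1).
* There are exactly two maximal commutative semantics. One is probabilistic, and the other is based on Baire category (Corollary 2).

The theorems are proved in ZFC. They assume no regularity, semifiniteness, or chain condition.

## 2. The Idea of the Classification

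We begin with two measures that cannot be exchanged with the uniform distribution. The first motivates our hypothesis, and the second our conclusion. Throughout, spaces are standard Borel unless we say otherwise, measures and integrands take values in $[0,\infty]$, and $0\cdot\infty=0$.

### 2.1 Exchanging Two Bindings

The program equation at issue is

$$\mathbf{do}\,\{x\leftarrow m;\ y\leftarrow n;\ M\}\;=\;\mathbf{do}\,\{y\leftarrow n;\ x\leftarrow m;\ M\}.$$

We say that measures $m$ and $n$ *commute* if, for every Borel integrand $f$,

$$\int\!\!\int f(x,y)\,n(dy)\,m(dx)=\int\!\!\int f(x,y)\,m(dx)\,n(dy).\tag{1}$$

In the textbook counterexample, $m$ is counting measure on $\mathbb R$, $n$ is **uniform** 0 1, and $f$ tests whether $x=y$. The left side is 0 and the right side is 1.

But counting measure has a more basic defect. Integrating against it detects whether a section of a Borel set is nonempty, and projections of Borel sets need not be Borel. So a term that binds from counting measure need not be measurable in its free variables. The following definition excludes just this defect.

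**Definition.** A family $k=(k_t)_{t\in T}$ of measures on $X$ is a *composable kernel* if, for every space $Z$ and every Borel integrand $f$ on $Z\times T\times X$, the function

$$(z,t)\mapsto\int f(z,t,x)\,k_t(dx)$$

is Borel. A *composable measure* is the case where $T$ is a point.

Here $t$ stands for the variables that $k$ mentions, and $z$ for the other variables in scope. An *s-finite kernel* is a countable sum of Borel kernels of mass at most 1, and every such kernel is composable. A measure is *discrete* if it is concentrated on a countable set.

### 2.2 Composability Is Not Enough

Let $\gamma$ be the measure on $\mathbb R$ that gives mass 0 to meager sets and mass $\infty$ to other Borel sets. It is composable (Kechris 1995, 16.1). Choose a dense $G_\delta$ set $G\subseteq\mathbb R$ of Lebesgue measure zero, and consider

$$\mathbf{do}\,\{x\leftarrow\gamma;\ y\leftarrow\mathbf{uniform}\ 0\ 1;\ \mathbf{observe}\ x+y\in G;\ \mathbf{return}\ ()\}.$$

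This term has mass 0. After its two choices are exchanged, it has mass $\infty$.

Yet $\gamma$ commutes with itself, by the Kuratowski–Ulam theorem. The reason is that every Borel set agrees, up to a meager set, with a union of rational intervals. We need a weaker form of this property, in which the replacements for the intervals may depend on the family of sets to be approximated. For $B\subseteq X\times Y$, write $B_x$ and $B^y$ for its sections.

**Definition.** A composable measure on $X$ is *category-like* if, for every Borel $B\subseteq Z\times X$, there is a countable family $\mathcal A$ of Borel subsets of $X$ such that every $B_z$ differs by a null set from a union of members of $\mathcal A$. We say that $\mathcal A$ *captures* these sections.

Discrete measures and $\gamma$ are category-like. Section 6 gives an example for which no single $\mathcal A$ serves all families.

### 2.3 The Simplest Disintegration Problem

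A *disintegration* of a measure $\xi$ on $Y\times X$ consists of a measure $\mu$ on $Y$ and a composable kernel $\kappa$ such that

$$\int f\,d\xi=\int\!\!\int f(y,x)\,\kappa_y(dx)\,\mu(dy)$$

for all Borel integrands $f$. We ask that $\kappa$ be composable because the posterior is to be used as a program. We put no condition on the base measure $\mu$.

Consider a model whose observation is unrelated to its latent variable:

$$\mathbf{do}\,\{x\leftarrow m;\ y\leftarrow\mathbf{uniform}\ 0\ 1;\ \mathbf{return}\ (y,x)\}.\tag{2}$$

The obvious posterior is $m$, but for $m=\gamma$ we have just seen that this answer is wrong. One might hope for a better answer that depends on $y$. We will show that, for composable $m$, there is no answer unless $m$ is s-finite.

### 2.4 From Examples to Theorems

The proof first forgets everything about a measure except its null sets. Composability alone forces these either to encode Baire category or to come from a continuous submeasure. Commutation then determines the structure in each case (Section 4). Finally we restore the parameters and treat disintegration (Section 5).

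## 3. Foundations

### 3.1 Measures and Their Null Sets

We first recall that s-finiteness depends only on null sets.

**Lemma 1.** *A measure $m$ is s-finite if and only if it has the same null sets as some finite measure. In that case $m$ has a density, with values in $[0,\infty]$, with respect to every finite $\nu$ such that $m\ll\nu$.*

*Proof.* If $m=\sum_{j\ge1}m_j$ with masses at most 1, then $\sum 2^{-j}m_j$ has the same null sets. The density of $m$ is the sum of the densities of the $m_j$.

Conversely, let a finite $\rho$ have the same null sets as $m$. Among countable unions of sets of finite $m$-measure, choose $F$ with $\rho(F)$ maximal. Then $m$ is σ-finite on $F$ and equals $\infty\cdot\rho$ off $F$. ∎

An *ideal* will always mean a σ-ideal $I$ of Borel sets. A Borel set outside $I$ is *positive*, and $I$ is *proper* if the whole space is positive. We write $\forall^I x$ for "for all $x$ outside some member of $I$."

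Call $I$ *tame* if $\{z:B_z\in I\}$ is Borel for every Borel $B\subseteq Z\times X$. (The usual name is *Borel on Borel*.) The null ideal of a composable measure is tame, and the definition of category-like applies unchanged to tame ideals. Tame ideals $I$ and $J$ *commute* if, for every Borel $B$,

$$\forall^I x\,\forall^J y\ (x,y)\in B\iff\forall^J y\,\forall^I x\ (x,y)\in B.$$

Given a positive set $A$ and a Borel map $f:A\to X'$, the ideal $\{B:f^{-1}(B)\in I\}$ on $X'$ is a *local image* of $I$. A local image of a tame ideal $I$ is proper and tame, and it commutes with every ideal that $I$ commutes with. A local image of a local image is a local image.

The meager ideals of all nonempty perfect Polish spaces are Borel isomorphic (Kechris 1995, 15.10). We write $\mathcal M$ for any of them.

### 3.2 Results We Use

Write $K(Y)$ for the space of compact subsets of a Polish space $Y$. Besides basic facts about Borel sets, we use three selection theorems, numbered as in Kechris (1995).

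* **Jankov–von Neumann (18.1).** A Borel relation has a selector, defined on its projection, that is measurable for the σ-algebra generated by the analytic sets.
* **Compact sections (28.8).** If a Borel set $A\subseteq T\times Y$ has compact sections, then $t\mapsto A_t$ is a Borel map into $K(Y)$. Also, $A$ has a Borel projection and a Borel selector.
* **Burgess–Hillard (35.43).** Let $\mathcal H$ be a coanalytic family of closed subsets of a Polish space $Y$, closed under taking closed subsets. Suppose each section of a Borel set $A\subseteq T\times Y$ is a countable union of members of $\mathcal H$. Then $A$ is covered by countably many Borel sets all of whose sections lie in $\mathcal H$.

A *continuous submeasure* on a Boolean σ-algebra is a finite, nonnegative, monotone, subadditive function $\varphi$ such that $\varphi(a_j)\to0$ whenever $a_j\downarrow0$. It is then countably subadditive and continuous along decreasing sequences. We use two theorems about submeasures.

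* **Todorčević (2004).** A complete Boolean algebra carries a strictly positive continuous submeasure if two conditions hold. First, its nonzero elements are a countable union of sets that contain no infinite antichain. Second, it is *weakly distributive*: given countably many maximal antichains, every nonzero element has a nonzero part that meets only finitely many members of each.
* **Kalton and Roberts (1983).** Suppose that for each $\varepsilon>0$ there is a finite bound on the size of a disjoint family of sets with $\varphi\ge\varepsilon$. Then there is a finite, finitely additive measure $\nu$ such that $\varphi(A_j)\to0$ exactly when $\nu(A_j)\to0$.

## 4. Classifying the Measures That Commute

### 4.1 Either Category or a Submeasure

A tame ideal can have uncountably many disjoint positive sets, as Section 6 shows. But it cannot have a Cantor set of them.

**Lemma 2.** *If $I$ is tame, no Borel $B\subseteq2^{\mathbb N}\times X$ has sections $B_z$ that are all positive and pairwise disjoint. In particular, only countably many singletons are positive.*

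*Proof.* Suppose $B$ exists. It projects injectively to $X$, so $D=\bigcup_zB_z$ is Borel, as is the map $f:D\to2^{\mathbb N}$ that sends $B_z$ to $z$. Take a Borel $C\subseteq2^{\mathbb N}\times2^{\mathbb N}$ whose first projection is not Borel. The set $f^{-1}(C_u)$ is positive exactly when $C_u\ne\emptyset$, contradicting tameness.

The set of points whose singletons are positive is Borel, by tameness applied to the diagonal. It contains no Cantor set, so it is countable. ∎

**Finding category.** The next lemma is modeled on Shelah's (1994) theorem that a Souslin ccc forcing which adds an unbounded real adds a Cohen real. Lemma 2 takes the place of the chain condition.

**Lemma 3.** *Let $I$ be a proper tame ideal on $\mathbb N^{\mathbb N}$ that contains every compact set. Then $\mathcal M$ is a local image of $I$.*

*Proof.* List the finite sequences of natural numbers as $s_0,s_1,\dots$, each after its proper prefixes. A *labeling* $g$ assigns a nonempty binary word to each $s_i$. Labelings form a Polish space, a product of countable discrete spaces. Let $\hat g(s)$ be the concatenation of the labels of all prefixes of $s$, including $s$. This extends to a map $\hat g:\mathbb N^{\mathbb N}\to2^{\mathbb N}$, jointly continuous in $g$ and its argument.

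Suppose that, for some $g$, the preimage under $\hat g$ of every closed nowhere dense set is in $I$. The image $I'$ of $I$ under $\hat g$ is then proper and contains all meager sets. Let $U$ be the union of the cylinders in $I'$. Its closure is in $I'$, so $V=2^{\mathbb N}\setminus\overline U$ is nonempty. A nonmeager Borel subset of $V$ is comeager in some cylinder inside $V$, and is therefore positive. So $I'$ restricted to $V$ is $\mathcal M$, as required.

Suppose instead that every $g$ has a closed nowhere dense $N$ with $\hat g^{-1}(N)\notin I$. We derive a contradiction. By tameness this relation between $g$ and $N$ is Borel. By Jankov–von Neumann it has a Baire-measurable selector $N(g)$. This selector is continuous on a set $G=\bigcap_jG_j$, with each $G_j$ dense and open.

A *condition* $p$ is a labeling of an initial segment $s_0,\dots,s_{l-1}$ of the list; its length is $l$. A nonempty word $e$ is an *exit from $s$ for $p$* if $p$ labels $s$ and the cylinder $[\hat p(s)e]$ misses $N(g)$ for every $g\in G$ extending $p$. Exits persist when $p$ is extended.

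Any $p$ can be extended to have an exit from any given $s$. Indeed, choose $g\in G$ extending $p$, and choose $e$ so that $[\hat g(s)e]$ misses the nowhere dense set $N(g)$. By continuity, a long enough initial segment of $g$ has $e$ as an exit.

We now build conditions $p_\sigma$ for binary words $\sigma$, increasing along each branch. The conditions with $|\sigma|=j$ will have a common length $l_j$. Each will have exits from $s_0,\dots,s_j$, and every labeling extending it will lie in $G_j$. Stage 0 is possible by the preceding paragraph.

To pass from stage $j$ to stage $j+1$, make two copies of each $p_\sigma$, indexed by $\sigma0$ and $\sigma1$. Give each of these $2^{j+1}$ conditions a turn. On its turn, extend it to meet the requirements of stage $j+1$. Then extend all the other conditions to the same length, obeying this rule:

> A newly labeled child of $s_i$, for $i\le j$, receives an exit from $s_i$ for the condition being extended.

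Other labels are arbitrary.

Each $z\in2^{\mathbb N}$ yields a labeling $g_z\in G$, continuously in $z$. The sets $F_z=\hat g_z^{-1}(N(g_z))$ are positive and form a Borel family.

Let $E$ consist of those $x\in\mathbb N^{\mathbb N}$ for which, for all but finitely many $n$,

$$x|n=s_i\quad\text{implies}\quad x|(n+1)\in\{s_0,\dots,s_{l_i-1}\}.\tag{3}$$

Beyond a finite prefix, (3) allows only finite branching. So $E$ is σ-compact and belongs to $I$.

Suppose $x\in F_z\cap F_{z'}$, where $z|j_0\ne z'|j_0$, and suppose (3) fails with $i\ge j_0$. Then $x|(n+1)$ was labeled between stages $j$ and $j+1$ for some $j\ge i$. That turn belonged to at most one of $z|(j+1)$ and $z'|(j+1)$; say it did not belong to the former. Then $g_z$ labels $x|(n+1)$ with an exit from $x|n$. This gives $\hat g_z(x)\notin N(g_z)$, which is false.

Hence $F_z\cap F_{z'}\subseteq E$ whenever $z\ne z'$. The sets $F_z\setminus E$ contradict Lemma 2. ∎

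**Finding a submeasure.** When category is absent, the chain condition comes for free.

**Lemma 4.** *If a proper tame ideal $I$ does not have $\mathcal M$ as a local image, then $I$ is the null ideal of a continuous submeasure.*

*Proof.* After embedding the space as a Borel set, we may assume it is $2^{\mathbb N}$. Lemma 3, applied to local images, gives:

$$\text{for positive }A\text{ and Borel }f:A\to\mathbb N^{\mathbb N},\text{ some compact set has positive preimage.}\tag{4}$$

Every Borel set $A$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous bijection. Applying (4) to the inverse shows that every positive set contains a positive compact set.

The positive compact sets form a Borel subset $\mathcal P$ of $K(2^{\mathbb N})$. We claim that $\mathcal P=\bigcup_j\mathcal P_j$, where each $\mathcal P_j$ is *intersecting*: any two of its members meet.

Take a continuous surjection $h:\mathbb N^{\mathbb N}\to\mathcal P$. Remove from $\mathbb N^{\mathbb N}$ every basic open set whose image is a countable union of intersecting families. Suppose a nonempty closed set $P$ remains. Then every nonempty relatively open subset of $P$ contains points $u,u'$ with $h(u)\cap h(u')=\emptyset$, since otherwise more would have been removed. Disjointness of compact sets is an open condition. Splitting repeatedly therefore yields a Cantor set in $P$ on which the values of $h$ are pairwise disjoint. This contradicts Lemma 2 and proves the claim.

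Let $\mathbb B$ be the algebra of Borel sets modulo $I$. Let $\mathbb B_j$ consist of the elements *all* of whose representatives contain a member of $\mathcal P_j$. Every nonzero element lies in some $\mathbb B_j$. Otherwise we could intersect countably many of its representatives and obtain a positive set with no positive compact subset.

No $\mathbb B_j$ contains two disjoint elements, because those have disjoint representatives. So all antichains of $\mathbb B$ are countable, and the σ-complete algebra $\mathbb B$ is complete. A sequence of maximal antichains is represented by a sequence of countable Borel partitions, that is, by a Borel map to $\mathbb N^{\mathbb N}$. Thus (4) gives weak distributivity, and Todorčević's theorem applies. ∎

### 4.2 Submeasures That Commute

Call an ideal *diffuse* if it is proper and contains all singletons. This step of the classification is essentially known (Farah and Zapletal 2004); we include the short proof.

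**Lemma 5.** *Let $J$ be the null ideal of a continuous submeasure $\psi$, and suppose $J$ is diffuse.*

(a) *$J$ does not commute with $\mathcal M$.*

(b) *If the null ideal $I$ of a continuous submeasure $\varphi$ commutes with $J$, then $I$ is the null ideal of a finite measure.*

*Proof.* Assume that $J$ lives on $2^{\mathbb N}$. By continuity, each point lies in cylinders of arbitrarily small submeasure. By compactness, for each $j$ there is $n_j\ge1$ such that $\psi[w]<2^{-j}$ for every word $w$ of length $n_j$. Countable subadditivity then gives

$$\limsup_j\,[w_j]\in J\quad\text{whenever }|w_j|=n_j\text{ for all }j.\tag{5}$$

(a) On the other hand, each fixed $y$ belongs to $\limsup_j[w_j]$ for comeager many $(w_j)\in\prod_j\{0,1\}^{n_j}$. So the two quantifiers do not commute.

(b) Suppose that for some $\varepsilon>0$ there are arbitrarily large disjoint families of sets with $\varphi\ge\varepsilon$. For each $j$, index such a family $(A^j_w)$ by the words of length $n_j$, and put

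$$B=\limsup_j\ \bigcup_w A^j_w\times[w].$$

Every $B_x$ is in $J$, by disjointness and (5). Every $B^y$ is a limit superior of sets with $\varphi\ge\varepsilon$, so $\varphi(B^y)\ge\varepsilon$. This contradicts commutation.

The Kalton–Roberts theorem therefore gives a finitely additive $\nu$ with the same null sets as $\varphi$. Since $\varphi$ is continuous, $\nu$ is countably additive. ∎

### 4.3 Ideals That Commute with Category

On this side no chain condition is available. To find a countable capturing family, we borrow a device from Friedman's (1981) Borel diagonalization theorem: we give a Polish space the discrete topology and use category in its countable power.

**Lemma 6.** *A tame ideal $I$ that commutes with $\mathcal M$ is category-like.*

*Proof.* First suppose that $I$ lives on $2^{\mathbb N}$, and put $\mathcal K=K(2^{\mathbb N})$. We claim there is a countable $\mathcal F\subseteq\mathcal K$ such that

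$$K\setminus\bigcup\{F\in\mathcal F:F\subseteq K\}\in I\quad\text{for every }K\in\mathcal K.\tag{6}$$

If not, then for every sequence $w\in\mathcal K^{\mathbb N}$ there is $s(w)\in\mathcal K$ such that

$$s(w)\setminus\bigcup\{w_n:w_n\subseteq s(w)\}\notin I.\tag{7}$$

This requirement is Borel by tameness. So we may choose $s$ measurable for the σ-algebra generated by the analytic sets.

Let $\Omega$ be the set $\mathcal K^{\mathbb N}$ with the product of *discrete* topologies. This topology is completely metrizable, though not separable, and it refines the usual one. Analytic sets arise from closed sets by the Souslin operation, which preserves the Baire property in any topological space (Kechris 1995, 29.14). Hence $s:\Omega\to\mathcal K$ is Baire measurable. Its codomain, with the usual topology, is second countable, so $s$ is continuous on a dense $G_\delta$ set $G\subseteq\Omega$.

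For each finite sequence $p$ from $\mathcal K$, define the compact set

$$F_p=\bigcap\{s(w):w\in G\text{ extends }p\}.$$

By the Lindelöf property, a countable nonempty set $D_p$ of these $w$ already gives the same intersection. Close off under countably many operations to obtain a countable $\mathcal F\subseteq\mathcal K$, with at least two elements, having this property: whenever $p$ has entries in $\mathcal F$, the set $F_p$ and all entries of members of $D_p$ lie in $\mathcal F$.

Put $W=G\cap\mathcal F^{\mathbb N}$. It contains $D_p$ for each such $p$. So it is a dense $G_\delta$ in $\mathcal F^{\mathbb N}$, and hence a nonempty perfect Polish space. Also $F_p=\bigcap\{s(w):w\in W\text{ extends }p\}$. Define the Borel set

$$B=\Big\{(x,w)\in2^{\mathbb N}\times W:\ x\in s(w)\setminus\bigcup_nF_{w|n}\Big\}.$$

For fixed $x$, the set $\{w\in W:x\in s(w)\}$ is closed, and its interior is $\{w:\exists n\ x\in F_{w|n}\}$. Thus $B_x$ is the boundary of a closed set and is meager. By commutation, $B^w\in I$ for comeager many $w\in W$.

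Comeager many $w\in W$ also list every member of $\mathcal F$. For such a $w$, each $F_{w|n}$ is an entry of $w$ contained in $s(w)$. So $B^w\in I$ contradicts (7), and (6) is proved.

Now let $I$ live on any space $X$. Consider the Borel sets $B\subseteq Z\times X$ whose sections are captured by some countable family. They include the rectangles and are closed under countable unions. It remains to treat complements.

Suppose $\{A_n\}$ captures the sections of $B$, and define $f:X\to2^{\mathbb N}$ by $f(x)=(1_{A_n}(x))_n$. The complement of any union of sets $A_n$ is $f^{-1}(K)$ for some compact $K$. The image of $I$ under $f$ is tame and commutes with $\mathcal M$, so it has a family $\mathcal F$ satisfying (6). Then $\{f^{-1}(F):F\in\mathcal F\}$ captures the sections of the complement of $B$. ∎

The Kuratowski–Ulam theorem extends to this whole class.

**Lemma 7.** *Any two tame category-like ideals $I$ and $J$ commute.*

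*Proof.* Call a Borel set $B\subseteq X\times Y$ *good* if, for all positive $A\subseteq X$ and $A'\subseteq Y$,

$$\forall^Ix\in A\ \forall^Jy\in A'\ (x,y)\in B\iff\forall^Jy\in A'\ \forall^Ix\in A\ (x,y)\in B.$$

Rectangles are good, and so are countable intersections of good sets. It suffices to show that the complement of a good set $B$ is good.

Assume $\forall^Jy\in A'\ \forall^Ix\in A\ (x,y)\notin B$. Suppose that $B_x\cap A'$ is nevertheless positive for a positive set of $x\in A$. Capture the sets $B_x\cap A'$ by a countable family. Each positive one contains, modulo $J$, a positive member of that family. So for one positive $C'$, the Borel set

$$C=\{x\in A:\ C'\setminus(B_x\cap A')\in J\}$$

is positive. Goodness of $B$ on $C\times(C'\cap A')$ gives $\forall^Jy\in C'\cap A'\ \forall^Ix\in C\ (x,y)\in B$. Both sets are positive, so this contradicts the assumption. The other implication is symmetric. ∎

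### 4.4 The Classification

**Theorem 1 (Commuting pairs).** *For composable measures $m$ and $n$ on standard Borel spaces, the following are equivalent.*

1. *The measures commute.*
2. *Their null ideals commute.*
3. *One of them is discrete, or both are s-finite, or both are category-like.*

*A measure is both s-finite and category-like exactly when it is discrete.*

*Proof.* By Lemma 2, $m$ charges only countably many points. Write $m=m_d+m_c$, where $m_d$ is the restriction to those points, and split $n$ likewise. Then $m$ is discrete exactly when $m_c=0$. It is s-finite, or category-like, exactly when $m_c$ is; for the latter, add the charged singletons to the capturing family and remove them from its other members.

If a nonzero $m_c$ were both s-finite and category-like, its null ideal would commute with $\mathcal M$ by Lemma 7. Lemmas 1 and 5(a) forbid this. That proves the last sentence of the theorem.

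*(1) implies (2).* Apply equation (1) to indicator functions and ask when each side vanishes.

*(2) implies (3).* Suppose neither measure is discrete. The null ideals $I$ and $J$ of $m_c$ and $n_c$ are tame and diffuse, and they commute.

If neither has $\mathcal M$ as a local image, both come from continuous submeasures by Lemma 4. Then both come from finite measures by Lemma 5(b), and Lemma 1 applies.

Otherwise, say $J$ has $\mathcal M$ as a local image. Then $I$ commutes with $\mathcal M$. By Lemmas 4 and 5(a), $I$ too has $\mathcal M$ as a local image, so $J$ commutes with $\mathcal M$. Both are category-like by Lemma 6.

*(3) implies (1).* A discrete measure commutes with every composable measure, by monotone convergence. Two s-finite measures commute by Tonelli's theorem, applied to their finite summands.

Suppose both are category-like. If $0<m_c(A)<\infty$, the restriction of $m_c$ to $A$ would be finite, category-like and not discrete, which we have ruled out. So $m_c$ takes only the values 0 and $\infty$, and so does $n_c$. An integral against such a measure is determined by whether the integrand vanishes almost everywhere. Lemma 7 therefore shows that $m_c$ and $n_c$ commute. Adding the discrete parts preserves equation (1). ∎

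## 5. Kernels and Disintegration

### 5.1 Restoring the Parameters

Theorem 1 treats one environment at a time. To obtain an s-finite kernel, we must choose the finite summands measurably in the environment. The usual martingale construction of densities does not apply, since an s-finite measure can be infinite on every nonempty open set.

**Theorem 2 (Uniformity).** *Let $k$ be a composable kernel between standard Borel spaces. If every $k_t$ is an s-finite measure, then $k$ is an s-finite kernel.*

*Proof.* We may assume the measures live on $2^{\mathbb N}$. Let $\mathcal K=K(2^{\mathbb N})$, and let $\mathbb M$ be the compact space of measures on $2^{\mathbb N}$ of mass at most 1, with the weak topology. The function $(\nu,K)\mapsto\nu(K)$ is upper semicontinuous on $\mathbb M\times\mathcal K$.

**A dominating kernel.** For $j\ge1$, the set

$$R_j=\{(\mathcal F,\nu)\in K(\mathcal K)\times\mathbb M:\ \nu(K)\ge1/j\text{ for all }K\in\mathcal F\}$$

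is compact. Let $\mathcal H$ be the union of the first projections of the $R_j$. It is σ-compact and closed under taking closed subsets.

The set $A=\{(t,K):k_t(K)>0\}$ is Borel by composability. For each $t$, Lemma 1 gives $\rho\in\mathbb M$ with the same null sets as $k_t$. So $A_t=\bigcup_j\{K:\rho(K)\ge1/j\}$ is a countable union of members of $\mathcal H$. By Burgess–Hillard, $A\subseteq\bigcup_{n\ge1}A_n$, where each $A_n$ is Borel with sections in $\mathcal H$.

The set $\{(t,\nu):((A_n)_t,\nu)\in R_j\}$ is Borel with compact sections. Let $\nu^{n,j}_t$ be a Borel selector, taken to be 0 where the section is empty. Put

$$\nu_t=\sum_{n,j\ge1}2^{-n-j}\nu_t^{n,j}.$$

This is a Borel kernel of mass at most 1, and $\nu_t$ charges every $k_t$-positive compact set. Inner regularity of $\rho$ gives $k_t\ll\nu_t$.

**Truncating the density.** By Lemma 1, $k_t=h_t\nu_t$ for some density $h_t$. We do not assume that $h_t$ is measurable in $t$. Put $k^N_t=\min(h_t,N)\,\nu_t$ for integers $N\ge0$. For each clopen $V$,

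$$k_t^N(V)=\min_{0\le\sigma\le\nu_t}\Big(\int_Vh_t\,d\sigma+N\cdot(\nu_t-\sigma)(V)\Big).\tag{8}$$

The minimum is attained by restricting $\nu_t$ to $\{h_t<N\}$.

The expression in parentheses is Borel in $(t,\sigma)$. To see this, let

$$D(\sigma,\nu,x)=\limsup_n\frac{\sigma[x|n]}{\nu[x|n]},$$

with $0/0=0$. This function is Borel, and by martingale convergence it is a density of $\sigma$ with respect to $\nu$ whenever $\sigma\le\nu$. Hence $\int_Vh_t\,d\sigma=\int_VD(\sigma,\nu_t,x)\,k_t(dx)$, which is Borel by composability.

For fixed $t$, the expression is also lower semicontinuous on the compact set $\{\sigma:\sigma\le\nu_t\}$. Indeed, on that set $\sigma\mapsto\int u\,d\sigma$ is continuous for every bounded Borel $u$, because $u$ can be approximated in $L^1(\nu_t)$ by continuous functions. And $\int_Vh_t\,d\sigma$ is an increasing limit of such functions.

So for each real $r$, the pairs $(t,\sigma)$ with $\sigma\le\nu_t$ at which the expression is at most $r$ form a Borel set with compact sections. By (8) its projection is $\{t:k_t^N(V)\le r\}$, which is therefore Borel. The clopen sets are an algebra generating the Borel sets, so $k^N$ is a Borel kernel. Finally $k=\sum_{N\ge0}(k^{N+1}-k^N)$, and each summand has mass at most 1. ∎

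### 5.2 A Disintegration Forces the Exchange

Model (2) is invariant under translation of $y$ modulo 1. We use this symmetry to show that no posterior can make essential use of $y$.

**Lemma 8.** *Let $m$ be composable. If model (2) has a disintegration, then the null ideals of $m$ and of the uniform distribution commute.*

*Proof.* Assume $m\ne0$. Let $\lambda$ be the uniform distribution on $Y=[0,1)$, with addition modulo 1. Writing the observation second, the model denotes $\xi(E)=\int\lambda(E_x)\,m(dx)$ for Borel $E\subseteq X\times Y$.

Let $(\mu,\kappa)$ be a disintegration, and put $Y_0=\{y\in Y:\kappa_y(X)>0\}$. Evaluating $\xi(X\times C)$ shows that $\lambda(C)=0$ exactly when $\mu(C\cap Y_0)=0$. Consequently

$$\xi(E)=0\iff\kappa_y(E^y)=0\text{ for }\lambda\text{-almost every }y.\tag{9}$$

Fix a Borel $B\subseteq X\times Y$. By composability, $P=\{(y,z):\kappa_y(B^z)>0\}$ is Borel. We claim that, for each $a\in Y$, we have $P_{y+a}\subseteq P_y$ for almost every $y$.

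Otherwise Jankov–von Neumann gives a Borel set $C$ with $\lambda(C)>0$ and a Borel map $c$ on $C$ such that $c(y)\in P_{y+a}\setminus P_y$. By (9), the set

$$E=\{(x,y):y\in C,\ x\in B^{c(y)}\}$$

is $\xi$-null, while its translate by $a$ in the second coordinate is not. But $\xi$ is invariant under that translation. This proves the claim.

The relation $P_{y'}\subseteq P_y$ is coanalytic and hence measurable. By the claim and the ordinary Fubini theorem, it holds for almost every pair $(y,y')$. By symmetry so does equality. Thus there is one set $P_*$ with $P_y=P_*$ for almost every $y$.

Applying (9) to $B^z\times Y$ shows that $z\in P_*$ exactly when $m(B^z)>0$. Applying (9) to $B$ now shows that $\xi(B)=0$ exactly when $m(B^y)=0$ for almost every $y$. This says that the null ideals commute. ∎

### 5.3 The Converse to Tonelli's Theorem

**Theorem 3 (Necessity of s-finiteness).** *For a composable kernel $k$ between standard Borel spaces, the following are equivalent.*

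1. *$k$ is an s-finite kernel.*
2. *Every $k_t$ commutes with* **uniform** 0 1.
3. *For every $t$, model (2) with $m=k_t$ has a disintegration with a composable posterior.*

*Proof.* Tonelli's theorem shows that the first condition implies the second. The second implies the third, with $\mu$ uniform and $\kappa_y=k_t$.

Assume the third. By Lemma 8, the null ideal of $k_t$ commutes with that of the uniform distribution. That distribution is neither discrete nor category-like, so Theorem 1 shows that $k_t$ is s-finite. Theorem 2 then gives the first condition. ∎

By a *semantics* we mean a class of composable kernels between standard Borel spaces that contains the Dirac kernels and is closed under bind and under Borel substitution for parameters. In particular, it contains each value of each of its kernels. It is *commutative* if any two of its measures commute.

**Corollary 1.** *For a semantics containing* **uniform** 0 1, *the following are equivalent: it is commutative; each of its measures on a product space has a disintegration; each of its kernels is s-finite.*

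*Proof.* Each of the first two conditions implies the third, by Theorem 3. The third implies the first by Tonelli's theorem. It also implies the second: write a nonzero s-finite $\xi$ as $h\rho$ with $\rho$ a probability measure, take a regular conditional distribution of $\rho$, and weight it by $h$. ∎

**Corollary 2.** *There are exactly two maximal commutative semantics: the s-finite kernels, and the composable kernels with category-like values. Every commutative semantics is contained in one of them.*

*Proof.* By Theorems 1 and 3, these are the classes of composable kernels whose values commute with **uniform** 0 1 and with $\gamma$, respectively. Each contains the Dirac kernels and is closed under substitution. Each is closed under bind, because a fixed measure can be moved past two bindings one at a time. Both are commutative by Theorem 1, and neither contains the other.

Take any commutative semantics. If all its measures are discrete, it lies in the second class. Otherwise it contains a nondiscrete $m$. Since $m$ commutes with itself, it is s-finite or category-like, and it is not both. By Theorem 1 every other measure in the semantics is of the same kind. In the s-finite case, apply Theorem 2. ∎

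## 6. Evaluation

We assess the theorems by what they say about a disintegrator and by how far their hypotheses and conclusions can be changed.

**The exchange assertions.** Shan and Ramsey's instrumented disintegrator asserts that a choice from **lebesgue** or **uniform** can be moved across a heap of bindings. Suppose all variables have ground type and the heap denotes a composable kernel, whatever primitives it uses. Then the assertion holds, for all environments and all Borel continuations, exactly when that kernel is s-finite. This follows from Theorems 1 and 2. By Theorem 3, changing the algorithm or the base measure cannot enlarge the class of composable priors for which every observation has a composable posterior.

**Linearity need not be assumed.** Their semantics represents a measure by its integrator. One might try an arbitrary functional $\Phi$ on integrands instead. Suppose $\Phi(0)=0$, and that $\Phi$ preserves Borel measurability and commutes with **lebesgue**. Take $f(x,y)$ to be $f_j(x)$ for $y$ in the $j$th of a sequence of disjoint intervals of lengths $c_j$, and 0 elsewhere. Commutation gives $\Phi(\sum c_jf_j)=\sum c_j\Phi(f_j)$. So $\Phi$ integrates against a measure, which is s-finite by Theorem 1.

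**The category-like class goes beyond meager ideals.** Let $X$ be the space of linear orders on $\mathbb N$, acted on by the Polish group $S_\infty$ of permutations. For each infinite countable ordinal $\alpha$, choose $x_\alpha\in X$ of type $\alpha$. Let $I_\alpha$ be the image of the meager ideal of $S_\infty$ under $g\mapsto g\cdot x_\alpha$. Put $I=\bigcap_\alpha I_\alpha$, and let $m$ be 0 on $I$ and $\infty$ elsewhere. The ideal $I$ is diffuse, and the orbits of the $x_\alpha$ are uncountably many disjoint positive Borel sets.

Nevertheless $m$ is composable. The sections of a Borel $B\subseteq Z\times X$ have bounded Borel rank. By Vaught (1974), the sets

$$\{x:\ g\cdot x\in B_z\text{ for nonmeager many }g\}$$

are therefore defined by $L_{\omega_1\omega}$ sentences of quantifier rank below one countable bound. By Karp (1965), there is a countable $\delta$ such that every countable ordinal agrees on all such sentences with an ordinal below $\delta$. Hence $B_z\in I$ exactly when $B_z\in I_\alpha$ for all infinite $\alpha<\delta$. This condition is Borel in $z$.

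Each $I_\alpha$ commutes with $\mathcal M$, by Kuratowski–Ulam. The reduction to countably many $\alpha$ shows that $I$ does too. So $m$ is category-like and commutes with itself. Its null ideal fails the countable chain condition, so it is neither a meager ideal nor the null ideal of an s-finite measure.

**Limitations.** Borel measurability cannot be weakened to Lebesgue measurability in ZFC, if ZFC is consistent. Assume Martin's axiom and the negation of the continuum hypothesis, and let $m$ count the points of a set of $\aleph_1$ reals. An integral against $m$ is a directed supremum of $\aleph_1$ finite sums. Unions of $\aleph_1$ null sets are null, so this supremum agrees almost everywhere with the essential supremum. Equation (1) follows for $m$ and Lebesgue measure. But $m$ has uncountably many atoms and is not s-finite.

Our theorems also stop at ground types: they do not cover the space of all measures or function spaces. And commutation is tested against all Borel integrands, which may be more than a particular syntax can define.

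## 7. Related Work

Staton (2017) proves that s-finite kernels give a commutative semantics, and that probability kernels and scoring define all of them. So a semantics with those primitives contains at least the s-finite kernels. Corollary 1 gives the matching upper bound on standard Borel spaces. Vákár and Ong (2018) develop Radon–Nikodym and disintegration theorems for s-finite kernels, and Narayanan and Shan (2020) extend symbolic disintegration to more base measures. These works give sufficient conditions and algorithms, whereas we prove necessity. Composability also arises in quasi-Borel semantics (Heunen et al. 2017; Ścibior et al. 2018): it says that a family of integrators is a morphism into the continuation space.

The closest mathematical work concerns the Fubini property for ideals (Recław and Zakrzewski 1999/2000). Farah and Zapletal (2004), building on Shelah (1994), show that among suitably definable diffuse ideals *with the countable chain condition*, the only commuting pairs are null–null and meager–meager. The division into Cohen reals and continuous submeasures is theirs, and Christensen (1978) had earlier connected submeasures with Fubini's theorem. We follow that division, with tameness as our definability hypothesis. We show that the chain condition is automatic on the measure side and can fail on the category side, where Lemmas 6 and 7 identify the larger class that results. Kechris and Solecki (1995) study definable substitutes for the chain condition of the kind in Lemma 2.

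Choosing finite summands uniformly is related to a question of Maharam. Backs, Jackson, and Mauldin (2015) show that, under the continuum hypothesis, a disintegration into σ-finite measures need not be uniformly σ-finite. Theorem 2 uses the stronger measurability that bind requires. Its families $\mathcal H$ are in the spirit of Kelley's (1959) intersection numbers.

## 8. Discussion

Base measures such as counting measure on $\mathbb R$, or length in the plane, are tempting because they give densities to singular observations. They are *semifinite*: every positive set contains a set of finite positive measure. For semifinite measures, composability alone is decisive. The null ideal of such a measure cannot have $\mathcal M$ as a local image, because no nonzero finite measure on a perfect Polish space vanishes on all meager sets. If the measure is composable and nonzero, Lemma 4 gives the countable chain condition, and so the measure is σ-finite.

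Two questions remain. One is whether category-like measures have a concrete representation, comparable to a density against a probability measure. The other is what replaces Corollary 2 at higher types, where our selection theorems are unavailable.

At ground types, s-finiteness was adopted because it makes the exchange of integrals valid. Once a language has a uniform distribution and a measurable bind, s-finiteness is also forced, whether one asks for the exchange or only for a composable posterior for every observation.
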